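# On regular single-tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which regular languages have single-tree grammars. We show that they are exactly the languages built from finite languages by product, star, and union with a finite language, and that this property is decidable from a finite automaton. The answer changes under the restriction that Mäkinen introduced for inference from positive samples, namely that each terminating production yields one letter and no two nonterminals share such a letter. Over a suitable fixed alphabet, it is undecidable whether a given regular language has a single-tree grammar obeying this restriction. If the grammar must in addition be linear, the problem is again decidable.

*Keywords:* context-free language, single-tree language, union-free language, decidability, grammatical inference.

## 1 Introduction

A production of a context-free grammar is *terminating* if its right hand side is a terminal word, and *continuing* otherwise. Greibach, Shi, and Simonson [5] call a grammar a *single-tree grammar* (STG) when no nonterminal has two continuing productions. Its language is a *single-tree language* (STL). Mäkinen [9] studied the inference of linear STG's under an extra condition: every terminating production has the form $A\to a$ with $a$ a letter, and no letter serves two different nonterminals in this way. We call an STG, linear or not, *restricted* if it satisfies this condition. Its continuing productions may still contain any terminals. A restricted STL over $\Sigma$ needs at most $2|\Sigma|+1$ productions (see Section 5), so these languages are inferable from positive samples by a theorem of Shinohara [11].

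Which regular languages can be generated in these ways? To our knowledge, the question has not been considered. For general STG's we give a Kleene-type characterization (Theorem 1) and a decision algorithm (Theorem 2). For restricted STG's the problem is $\Pi^0_1$-complete over a suitable fixed alphabet, although its input is only a finite automaton (Theorem 3). For restricted linear STG's it is decidable (Theorem 4).

The closest earlier results concern *union-free* languages, those denoted by regular expressions without union. Union-freeness is decidable by Hashiguchi's representation theorems [8], and Afonin and Golomazov [1] compute minimal decompositions into union-free languages. Union-free languages form a proper subclass of the regular STL's. These results do not settle our problem, since an STG may use self-embedding and nonlinear recursion, and its finite sets of terminating productions are not known in advance. In another direction, Bucher and Hagauer [2] proved it decidable whether a regular language is pure context-free. Restricted STG's resemble pure grammars in that nonterminals are tied to letters, so Theorem 3 contrasts with their result.

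We borrow three standard tools: Conway's factors [3], Hashiguchi's limitedness theorem [7], and Hartmanis's method of invalid computations [6]. The reader is expected to know basic formal language theory [10]. We write $\lambda$ for the empty word, $lg(w)$ for the length of $w$, and $L_G(\alpha)$ for the set of terminal words derivable from $\alpha$ in $G$. Each numbered statement follows its proof.

## 2 The decision algorithm

Let $R$ be accepted by a complete deterministic automaton $(Q,\Sigma,\delta,q_0,F)$. For $P,P'\subseteq Q$, put
$$[P,P']=\{w \mid \delta(P,w)\subseteq P'\},$$
and let $[P,P']_N$ consist of the words of $[P,P']$ of length at most $N$. These languages are regular, and
$$[P,P'][P',P'']\subseteq[P,P''],\qquad [P,P]^*=[P,P],\qquad R=[\{q_0\},F].$$

A pair $(P,P')$ is a *type*. A sequence of types $(P_0,P_1),(P_1,P_2),\dots,(P_{k-1},P_k)$ is a *chain* from $P_0$ to $P_k$. The chain is *simple* if the sets $P_i$ are distinct. A *skeleton* is a finite ordered tree whose nodes carry types, such that

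- the children of an inner node of type $(P,P')$ form a simple chain from $P$ to $P'$, and
- no type occurs twice on a path from the root.

There are finitely many skeletons, and they can be listed. The type of a skeleton is that of its root. If $t$ has type $(P,P')$ and immediate subtrees $t_1,\dots,t_k$, define
$$E_N(t)=[P,P]\,\bigl([P,P']_N\cup E_N(t_1)\cdots E_N(t_k)\bigr)\,[P',P'], \tag{1}$$
omitting the second term of the union if $t$ is a single node. By induction, $E_N(t)\subseteq[P,P']$.

Consider an STG $G$ with $L(G)\subseteq R$. We show that $L(G)$ is contained in one language $E_N(t)$. By adding a nonterminal for each letter, we may suppose that the continuing productions contain only nonterminals. Let $N$ bound the lengths of the terminating productions.

Unfold the continuing productions from the start symbol into one, possibly infinite, tree. Write $L(v)$ for the language of the nonterminal at node $v$. A *cut* below $v$ is the sequence of leaves of a finite subtree rooted at $v$ in which each node keeps all or none of its children. A cut *produces* the words obtained by applying a terminating production at each of its nodes. Since $G$ is an STG, $L(v)$ is the set of words produced by the cuts below $v$.

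We give each node $v$ a type $(P,P')$ with $L(v)\subseteq[P,P']$. The root gets $(\{q_0\},F)$. If $v$ has type $(P,P')$ and children $v_1,\dots,v_k$, then $v_i$ gets $(P_{i-1},P_i)$, where $P_0=P$, $P_k=P'$, and $P_i=\delta(P_{i-1},L(v_i))$ for $0<i<k$. Every cut below $v$ is then a chain from $P$ to $P'$. A cut *avoids* a set $\Lambda$ of types if none of its nodes has its type in $\Lambda$. We prove the following assertion by downward induction on $|\Lambda|$.

> If the type $(P,P')$ of $v$ is not in $\Lambda$, then there is a skeleton $t$ of type $(P,P')$, using no type from $\Lambda$, such that $E_N(t)$ contains all words produced by the cuts below $v$ that avoid $\Lambda$.

Put $\Lambda'=\Lambda\cup\{(P,P')\}$. A cut containing a node of type $(P,P')$ produces only words of $[P,P][P,P']_N[P',P']$. If $P=P'$, this language contains all of $L(v)$. It is contained in $E_N(t)$ for every $t$ of type $(P,P')$. Thus a single node suffices if $P=P'$ or if no cut below $v$ avoids $\Lambda'$. Otherwise, it remains to cover the cuts avoiding $\Lambda'$.

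Take one such cut, and prune its finite subtree at the topmost nodes with types outside $\Lambda'$. This gives a cut $v_1,\dots,v_k$. Every maximal path from $v$ meets this cut, so it consists of all the topmost nodes below $v$ with types outside $\Lambda'$. Hence every cut avoiding $\Lambda'$ is a concatenation of cuts below $v_1,\dots,v_k$ avoiding $\Lambda'$. By induction there are skeletons $t_1,\dots,t_k$, using no type from $\Lambda'$, such that the words still to be covered lie in $E_N(t_1)\cdots E_N(t_k)$.

Let $(P_{i-1},P_i)$ be the type of $t_i$. If $P_i=P_j$ with $i<j$, delete $t_{i+1},\dots,t_j$. Their product is contained in $[P_i,P_i]$, which by (1) is absorbed by $E_N(t_i)$ or by $E_N(t_{j+1})$. One of these neighbours exists because $P\ne P'$, so no word is lost. Repeat until the chain is simple, and attach the remaining skeletons to a root of type $(P,P')$. This proves the assertion. Applying it to the root with $\Lambda=\emptyset$, we obtain the following.

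**Lemma 1** *If an STL $L$ is contained in $R$, then $L\subseteq E_N(t)\subseteq R$ for some $N$ and some skeleton $t$ of type $(\{q_0\},F)$.*

Let $\mathcal E$ be the smallest family that contains the finite languages and is closed under product, star, and union with a finite language. Its members are regular. They are also STL's, as the productions
$$S\to S_1S_2,\qquad S\to S_1S\mid\lambda,\qquad S\to S_1\mid w_1\mid\dots\mid w_r$$
show. Distributivity and the identity $(X_1\cup\dots\cup X_r)^*=(X_1^*\cdots X_r^*)^*$ give the well-known facts that a regular language is a finite union of union-free languages and that its star is union-free. In particular $[P,P]=[P,P]^*$ belongs to $\mathcal E$, and so, effectively, does every $E_N(t)$. If $R$ is an STL, then $R=E_N(t)$ for some $N$ and $t$ by Lemma 1. This proves our first theorem.

**Theorem 1** *A language is a regular STL if and only if it can be obtained from finite languages by product, star, and union with a finite language.*

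For example, induction on $\mathcal E$ shows that if the numbers of $a$'s and of $b$'s are both unbounded in a regular STL, then they are simultaneously unbounded. Thus $a^*\cup b^*$ is not an STL.

Only the parameter $N$ still ranges over an infinite set. A *distance automaton* is a nondeterministic finite automaton whose transitions cost 0 or 1. The cost of an accepted word is the least cost of an accepting path. Hashiguchi [7] proved it decidable whether the costs of the accepted words are bounded.

For a skeleton $t$ of type $(\{q_0\},F)$, build an automaton $\mathcal A(t)$ following (1), with $[P,P']$ in place of $[P,P']_N$ at every node. Letters read in these replaced parts cost 1, and all other letters cost 0. This automaton accepts $R$. A word of cost at most $N$ lies in $E_N(t)$, and a word of $E_N(t)$ has cost at most $N$ times the number of nodes of $t$.

Hence a regular language $R_0\subseteq R$ is contained in $E_N(t)$ for some $N$ exactly when its words have bounded cost. This is decided by applying Hashiguchi's theorem to the product of $\mathcal A(t)$ with an automaton for $R_0$.

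**Algorithm 1 (RST)**

```
Input:  Finite automata for R0 and R, where R0 ⊆ R.
Output: An STG G with R0 ⊆ L(G) ⊆ R, or "no".
begin
  for each skeleton t of type ({q0}, F) do
    if the words of R0 have bounded cost in A(t) then begin
      N := 0;
      while R0 is not contained in E_N(t) do N := N + 1;
      return an STG for E_N(t)
    end;
  return "no"
end
```

The algorithm terminates, and a negative answer is correct by Lemma 1.

**Theorem 2** *Given finite automata for $R_0\subseteq R$, it is decidable whether some STL $L$ satisfies $R_0\subseteq L\subseteq R$. In particular, it is decidable whether a regular language is an STL, and an STG can be constructed when one exists.*

## 3 An undecidable product

We prepare for restricted grammars by constructing a product of languages with only one non-regular factor. A *monoid* means here a language $M$ with $M^*=M$.

Fix a Turing machine $\mathcal Z$ whose halting problem on the unary inputs $n\ge1$ is $\Sigma^0_1$-complete. For $1\le j<k$, let $u(k,j)$ be the word $1\,01\,0^21\cdots0^k1$ with the block $0^j1$ left out. Fix a deterministic linear bounded automaton $\mathcal B$ that accepts exactly those $u(k,j)$ for which $\mathcal Z$ halts on $j$ within $k$ steps. We suppose that $\mathcal B$ starts on its left end marker in a non-accepting state, has no move after accepting, and never writes the symbols 0 and 1, using marked copies instead.

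A configuration is a tape word, including the end markers, with the state attached to the scanned symbol. Each position determines a *triple*, consisting of its symbol and the two neighbouring symbols, padded at the ends. A partial function $f$ maps a triple to the middle symbol after one move. It is undefined when the head is in the middle and has no move. Number the triples $1,\dots,s$. Call $(i,j)$ a *mismatch* unless $f$ maps triple $i$ to the middle symbol of triple $j$.

Let $\Theta=\{y_1,\dots,y_s\}$ and $\Gamma=\Theta\cup\{x,c,\triangleright,\triangleleft\}$. The *cell* of triple $i$ is $y_ix^{s+1}y_i$. Let $W$ consist of the words
$$c\triangleright\rho_0\,c\,\rho_1\,c\cdots c\,\rho_e\triangleleft c\qquad(e\ge1),$$
where each *row* $\rho_i$ lists the cells of a configuration, from left to right for even $i$ and from right to left for odd $i$. The first configuration must be initial and the last accepting. No relation between rows is required, so $W$ is a nonempty regular language.

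A word of $W$ has an *error* if, for some $c$ between two rows and some $t$, the $t$-th cell to the left of $c$ and the $t$-th cell to its right lie in these rows and form a mismatch. Since $f$ neither creates nor destroys end markers, adjacent rows of different lengths cause an error. The error-free words therefore describe exactly the accepting computations, and there is one such word for each accepted input.

Let $w_n$ be the concatenation, from left to right, of the cells of the $n$ triples occurring in $10^n1$. If a row contains $w_n$, its configuration contains $10^n1$. (For $n\ge2$, the overlaps between triples exclude an occurrence in a reversed row.) As $\mathcal B$ never writes 0 or 1, an error-free word contains $w_n$ exactly when its input contains $10^n1$. For the input $u(k,j)$, this fails exactly when $k<n$ or $j=n$.

Define
$$K=\bigcup_{\ell\ge0}(x\Theta^*)^\ell\,c\,(\Theta^*x)^\ell$$
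and the five regular monoids
$$
\begin{aligned}
M_1&=\{\lambda\}\cup c\,\Gamma^*w_n\Gamma^+,\\
M_2&=\{\lambda\}\cup\{u\in\Gamma^*\mid u\text{ is not a prefix of a word of }W\},\\
M_3&=\{\lambda\}\cup\Gamma^*\{y_ix^i\mid1\le i\le s\},\\
M_4&=\{\lambda\}\cup\{x^iy_j\mid(i,j)\text{ is a mismatch}\}\Gamma^*,\\
M_5&=\{\lambda\}\cup\{v\in\Gamma^*\mid v\text{ is not a suffix of a word of }W\}.
\end{aligned}
$$
Only $M_1$ depends on $n$. We now determine the language
$$T_n=M_1M_2M_3\,K\,M_4M_5 .$$
It is contained in $U=\Gamma^*c\,\Gamma^*\setminus\{cc\}$, since $c$ belongs to neither $M_1M_2M_3$ nor $M_4M_5$.

First we show that $U\setminus W\subseteq T_n$. Suppose $w\in U\setminus M_2cM_5$. The part of $w$ before its first $c$ lies in $M_2$, so the part after that $c$ is a nonempty suffix of a word of $W$. Symmetrically, the part before the last $c$ is a nonempty prefix of a word of $W$. Thus $w=cw'c$, where $cw'$ is such a prefix and $w'c$ is such a suffix. Since $w\ne cc$, the word $w'$ begins with $\triangleright$. This letter occurs only in the second position of the words of $W$, so $w\in W$.

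Now let $w\in W$. If $w$ contains $w_n$, then $w\in M_1c\subseteq T_n$. If it does not, the factors from $M_1$, $M_2$ and $M_5$ must be empty. In this case $w\in T_n$ exactly when $w=uw'v$ with $u\in M_3$, $w'\in K$ and $v\in M_4$.

In such a factorization $w'\ne c$. Indeed, no $c$ of $w$ is adjacent to an $x$, so $w'=c$ would force $u=v=\lambda$. Hence $w'$ begins and ends with $x$, its halves lie in two adjacent rows, and $u,v\neq\lambda$. Let $u$ end with $y_ix^i$ in the $t$-th cell to the left of the centre of $w'$. Let $v$ begin with $x^{i'}y_j$ in the $t'$-th cell to the right, where $(i',j)$ is a mismatch. Counting the letters $x$ in the two halves gives
$$(s+1)t-i=(s+1)t'-i'.$$
Thus $t=t'$ and $i=i'$, and $w$ has an error. Conversely, every error yields such a factorization.

So $U\setminus T_n$ consists of the error-free words whose inputs $u(k,j)$ satisfy $k<n$ or $j=n$. Those with $k<n$ form a finite set $F_n$, computable from $n$. Those with $j=n$ are not in $F_n$, and they exist exactly when $\mathcal Z$ halts on $n$. Putting $U_n=U\setminus F_n$, we have proved the following.

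**Lemma 2** *The language $U_n$ is effectively regular and contains $T_n$. We have $T_n=U_n$ if and only if $\mathcal Z$ does not halt on $n$.*

## 4 The simulation by restricted grammars

We first generate $T_n$ by an STG with erasing productions, and then make this grammar restricted.

Consider a finite directed multigraph with edges labelled by nonempty words over $\Gamma$. For a vertex $q$, let $M_q$ be the set of labels of the closed walks at $q$. Every regular monoid $M$ has this form: use an automaton for $M\setminus\{\lambda\}$ to describe the first returns to a new vertex $q$. Our graph is the disjoint union of eight parts, with distinguished vertices $1,\dots,8$.

- The first part has vertices $1,r,r'$, an edge $1\to r$ labelled $c$, and an edge $r\to r'$ labelled $w_n$. For every letter of $\Gamma$, it has loops at $r$ and $r'$ and an edge $r'\to1$ with that label. This gives the monoid $M_1$ of Section 3.
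- Four fixed parts give $M_2,\dots,M_5$, and one gives $M_6=\Theta^*$.
- Choose $p\ge2$ bounding the number of letters $x$ on the $c$-free simple cycles of the first six parts. The last two parts are cycles of $p$ and $p+1$ edges labelled $x$, with a loop for each letter of $\Theta$ at each vertex.

Every cycle through the edge labelled $w_n$ contains $c$. Hence $p$ can be chosen independently of $n$, and only one label of the graph depends on $n$. Moreover,

$$\text{every }c\text{-free simple cycle contains at most }p+1\text{ letters }x. \tag{2}$$

We define a grammar $H$. For each vertex $q$, list the simple cycles starting at $q$ and introduce a nonterminal $D_{q,j}$ for the $j$-th one. Let $\mu_q=D_{q,1}D_{q,2}\cdots$ be the string of all these nonterminals. If the $j$-th cycle visits $q,q_1,\dots,q_{k-1},q$ and has labels $v_1,\dots,v_k$, take the productions
$$D_{q,j}\to\lambda\ \mid\ v_1\mu_{q_1}v_2\cdots\mu_{q_{k-1}}v_k\,D_{q,1}\cdots D_{q,j}.$$
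Take also
$$C\to c\ \mid\ x\,\mu_6\,C\,\mu_6\,x .$$

Put $B_j=L_H(v_1\mu_{q_1}\cdots\mu_{q_{k-1}}v_k)$. Then $L_H(D_{q,j})=(B_j\,L_H(D_{q,1}\cdots D_{q,j-1}))^*$. The identity $X^*(YX^*)^*=(X\cup Y)^*$ gives
$$L_H(D_{q,1}\cdots D_{q,j})=(B_1\cup\dots\cup B_j)^*.$$
A closed walk at $q$ splits into first returns to $q$, and each first return is a simple cycle with shorter closed walks attached at its inner vertices. Induction on word length therefore gives $L_H(\mu_q)=M_q$ for all $q$. It follows that every $L_H(D_{q,j})$ is effectively regular, and that $L_H(C)=K$.

In particular, $\tau=\mu_1\mu_2\mu_3C\mu_4\mu_5$ generates $T_n$. The strings $\mu_7C\mu_7$ and $\mu_8C\mu_8$ generate the regular languages $J_p$ and $J_{p+1}$, where
$$J_k=\{ucv\mid u,v\in(\Theta\cup\{x\})^*\text{ have the same number of letters }x\text{ modulo }k\}.$$

Rename the nonterminals $D_{q,j}$ as $D_1,\dots,D_m$, so that each $\mu_q$ is a factor of $D_1\cdots D_m$, with $\mu_4\mu_5$ a prefix and $\mu_1\mu_2\mu_3$ a suffix. Take new letters $\Delta=\{d_1,\dots,d_m\}$ and $\#$, and put
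$$\Sigma=\Gamma\cup\Delta\cup\{\#\},\qquad z=d_1\cdots d_m .$$
The alphabet $\Sigma$ does not depend on $n$.

A string $\alpha=\pi_0\gamma_1\pi_1\cdots\gamma_k\pi_k$ is *sorted* if each $\gamma_j$ is in $\Gamma\cup\{C\}$ and each $\pi_j$ is a possibly empty string of $D_i$'s with strictly increasing indices. Its *code* is
$$\langle\alpha\rangle=z[\pi_0]\,\gamma_1\,z[\pi_1]\cdots\gamma_k\,z[\pi_k],$$
where $z[\pi]$ is $z$ with $d_i$ replaced by $D_i$ whenever $D_i$ occurs in $\pi$. Thus a terminal word has the code $z\gamma_1z\cdots\gamma_kz$.

The restricted grammar $G$ has a nonterminal $X_a$ and a production $X_a\to a$ for every $a\in\Sigma$, where $X_{d_i}=D_i$ and $X_c=C$. Its continuing productions are as follows.

- If $D_i\to\beta$ is continuing in $H$, then $\beta$ is sorted, begins with a letter and ends with $D_i$. Write $\langle\beta\rangle=d_1\cdots d_{i-1}\,\beta'\,d_{i+1}\cdots d_m$ and take $D_i\to\beta'$.
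- Take $C\to x\,z[\mu_6]\,C\,z[\mu_6]\,x$.
- Take $X_a\to aaX_a$ for $a\in\Gamma\setminus\{c\}$, and $X_\#\to xX_\#$.

The productions of the last item take no part in the simulation. Their purpose is to leave no letter free for a competing grammar in Section 5.

Suppose $D_i\to\beta$ is applied inside a block $\pi'D_i\pi''$ of a sorted string. The result is sorted, since $\beta$ begins with a letter and its last block ends with $D_i$. Its code is obtained from the old code by applying $D_i\to\beta'$. In the same way, $D_i\to\lambda$ corresponds to $D_i\to d_i$, and the $C$-productions of the two grammars correspond. Every step of $G$ from a code arises in this way. Hence
$$L_G(\langle\alpha\rangle)=\langle L_H(\alpha)\rangle\quad\text{for every sorted }\alpha.$$

Write $L_a=L_G(X_a)$. In particular,
$$d_1\cdots d_{i-1}\,L_{d_i}\,d_{i+1}\cdots d_m=\langle L_H(D_i)\rangle, \tag{3}$$
$$L_c=\{c\}\cup x\,\langle\Theta^*\rangle\,L_c\,\langle\Theta^*\rangle\,x. \tag{4}$$
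By our numbering, $\langle\tau\rangle=z'\tau z''$ for a prefix $z'$ and a suffix $z''$ of $z$. For $w\in\Gamma^+$, define $w^\circ$ by $\langle w\rangle=z'w^\circ z''$. This map is injective and effectively preserves regularity. We summarize.

**Lemma 3** *In $G$, the strings $\tau$, $\langle\mu_7C\mu_7\rangle$ and $\langle\mu_8C\mu_8\rangle$ generate $T_n^\circ$, $\langle J_p\rangle$ and $\langle J_{p+1}\rangle$, respectively. For $a\ne c$, the language $L_a$ is effectively regular.*

## 5 On the restriction introduced by Mäkinen

Consider a restricted STG for a nonempty language over $\Sigma$, with useless symbols removed. A nonterminal without a terminating production has exactly one production. Such nonterminals cannot depend on each other cyclically, so they can be eliminated by substitution if we allow a start string in place of the start symbol.

The result is a *normal* grammar, that is, a restricted STG in which every nonterminal has a terminating production and the start string contains a nonterminal. It has at most $|\Sigma|$ nonterminals and $2|\Sigma|$ productions. No production shortens a string, and the start string is as long as a shortest generated word. Conversely, adding a start production turns a normal grammar into a restricted STG.

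Let $a_1,\dots,a_g$ be the letters of $\Sigma\setminus\{c,\#\}$, and define
$$R_n=x^*\,\#\,L_{a_1}\,\#\cdots\#\,L_{a_g}\,\#\,\langle J_p\rangle\,\#\,\langle J_{p+1}\rangle\,\#\,U_n^\circ .$$
By Lemmas 2 and 3, this language is effectively regular. If $T_n=U_n$, it is generated by $G$ with the start production
$$S\to X_\#\,X_{a_1}\#\cdots\#X_{a_g}\#\langle\mu_7C\mu_7\rangle\#\langle\mu_8C\mu_8\rangle\#\,\tau .$$
For the converse, let $G'$ be any normal grammar for $R_n$, with start string $\sigma$. We prove $T_n=U_n$ in four steps.

*Step 1: short words of $R_n$.* Let $h(a)$ be the right hand side of the continuing $X_a$-production of $G$, with every $X_b$ replaced by $b$. Thus $h(\#)=x\#$ and $h(c)=xzczx$. For $a\ne\#$, the word $h(a)$ has length at least 3 and contains no $\#$. The only word of $L_a$ shorter than $h(a)$ is $a$.

The letters $\#$ divide each word of $R_n$ into the same number of *fields*. Each field has a unique shortest value, so $R_n$ has a unique shortest word $r_0$. Call the following letter occurrences in $r_0$ *special*: the first $\#$, the letter $a_i$ forming the field of $L_{a_i}$, and the letter $c$ in each of the two $J$-fields $zcz$. Every letter of $\Sigma$ has a special occurrence.

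Let $r_0=u_0av_0$ display a special occurrence, and put $r=u_0h(a)v_0\in R_n$. Suppose that
$$r=u\zeta v,\qquad lg(\zeta)\ge2,\qquad b\in\Sigma,\qquad ubv\in R_n .$$
If $a\ne\#$ and $b=\#$, suppose also that $lg(\zeta)=2$. We claim that
$$u=u_0,\qquad b=a,\qquad \zeta=h(a). \tag{5}$$

If $a=\#$, then $ubv=r_0$ by length. Since $r$ and $r_0$ begin with different letters, $u=\lambda$, and (5) follows.

Let $a\ne\#$. The words $\zeta$ and $b$ contain equally many letters $\#$. So replacing $\zeta$ by $b$ shortens exactly one field, and by exactly one letter if $b=\#$. This must be the field containing $h(a)$, because the others are already shortest.

- If $a\ne c$, the new value of the field is $a$. The field loses at least two letters, so $b\ne\#$, and (5) follows.
- If $a=c$, the old value is $zxzczxz$. The new value is $\langle w\rangle$ with $lg(w)\le2$ and $w\in J_p\cup J_{p+1}$. At least $m+1\ge2$ letters are lost, so $b\ne\#$. Since $p\ge2$, the word $w$ contains no $x$. Hence at most $m$ letters of the field remain on either side of $b$. The new value must be $zcz$, with $b$ at its centre, and (5) follows.

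*Step 2: the productions of $G'$.* Since $r$ is longer than $\sigma$, a derivation forest of $r$ uses a production $A\to\alpha$ with $lg(\alpha)\ge2$. Choose a lowest node using such a production. It yields a factor $\zeta$ of $r=u\zeta v$ with $lg(\zeta)=lg(\alpha)$, and $ubv\in R_n$ for every terminating production $A\to b$.

Apply (5) first with $a=\#$. It shows that the unique nonterminal terminating in $\#$ has a continuing production of length 2. The extra hypothesis of Step 1 is therefore satisfied for all the other special occurrences.

Consequently, for every $a\in\Sigma$ there is a nonterminal $Y_a$ whose only terminating production is $Y_a\to a$ and whose continuing production has length $lg(h(a))$. Since $G'$ is normal, it has no other nonterminals. In particular, all its continuing productions increase length.

A *marking* of a word is obtained by replacing some occurrences of letters $b$ by $Y_b$. By (5), the continuing $Y_a$-production has a marking of $h(a)$ as its right hand side. Also $\sigma$ is a marking of $r_0$.

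Every special occurrence is marked in $\sigma$. Indeed, terminating the chosen node at once gives a derivation of $r_0$. This derivation uses no continuing production, so the node is a symbol of $\sigma$, and by (5) it stands at the special position.

Put $L'_a=L_{G'}(Y_a)$. For $a\ne\#$, its words contain no $\#$. Expanding one special occurrence and terminating everything else, we get
$$L'_a\subseteq L_a\quad(a\ne c,\#),\qquad zL'_cz\subseteq\langle J_p\rangle\cap\langle J_{p+1}\rangle. \tag{6}$$

*Step 3: $L'_c\subseteq L_c$.* The continuing $Y_c$-production is given by a marking of $xzczx$. Neither $x$ is marked, since otherwise a word of $L'_c$ would contain $xxx$, contrary to (6).

Suppose an occurrence of $d\in\Delta$ is marked in it, and let $w\in L'_d$. Substitute $w$ for this occurrence and terminate all other nonterminals. By (6), $w$ contains none of $c,\triangleright,\triangleleft$, and its number of letters $x$ is divisible by $p(p+1)$.

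In fact no word of $L'_d$ contains $x$. Otherwise, take a derivation of such a word, stop at the first sentential form containing $x$ or $Y_x$, and terminate all its nonterminals. In the resulting word $w'\in L'_d$, all letters $x$ belong to one factor $h(b)$ with $b\ne x$. This factor contains $x$ but neither $c$ nor $\#$, so $b\in\Delta$. The letters of $h(b)$ from $\Gamma$ then spell the label of a $c$-free simple cycle. By (2), the number of letters $x$ in $w'$ is between 1 and $p+1$, and so is not divisible by $p(p+1)$. This is a contradiction.

Thus all letters from $\Gamma$ in the words of $L'_d$ belong to $\Theta$. By (3) and (6), replacing an occurrence of $d$ in a word of $\langle\Theta^*\rangle$ by a word of $L'_d$ gives a word of $\langle\Theta^*\rangle$. Both marked copies of $z$ therefore generate subsets of $\langle\Theta^*\rangle$, and
$$L'_c\subseteq\{c\}\cup x\,\langle\Theta^*\rangle\,L'_c\,\langle\Theta^*\rangle\,x .$$
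Comparing with (4), we get $L'_c\subseteq L_c$ by induction on length.

*Step 4: the last field.* Every word of $L'_\#$ ends with $\#$, and no other nonterminal generates $\#$. Hence the last field of every word of $R_n$ is derived from the last field of $\sigma$, which is a marking of $c^\circ$.

Replacing *every* letter $a$ of $c^\circ$ by $X_a$ gives $\tau$. For these letters we have $a\in L_a$ and $L'_a\subseteq L_a$. Therefore
$$U_n^\circ\subseteq L_G(\tau)=T_n^\circ,$$
and $T_n=U_n$. Together with Lemma 2, this gives the reduction.

**Lemma 4** *The regular language $R_n$ is a restricted STL if and only if $\mathcal Z$ does not halt on $n$.*

It remains to give an upper bound. Let $R$ be a nonempty regular language over any alphabet $\Sigma$, and let $\ell_0$ be the length of its shortest words. (The empty language is trivially a restricted linear STL.) For $\ell\ge\ell_0$, ask whether some normal grammar $G_\ell$ agrees with $R$ on all words of length at most $\ell$. This question is decidable. The start string must have length $\ell_0$, there are at most $|\Sigma|$ nonterminals, and productions longer than $\ell$ can be discarded, so there are finitely many candidates up to renaming.

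If $R$ is a restricted STL, the answer is positive for every $\ell$. Conversely, suppose it is always positive. Pass to an infinite subsequence of the grammars $G_\ell$ in which the start string and the terminating productions are constant. We may also arrange that, for each nonterminal, the continuing production is constant, is always absent, or has length tending to infinity.

Let $G_\infty$ consist of the constant parts. For a word $w$ and all large $\ell$ in the subsequence, the remaining productions of $G_\ell$ are too long to be used in deriving $w$. Thus $w\in L(G_\infty)$ if and only if $w\in L(G_\ell)$, that is, if and only if $w\in R$. So $G_\infty$ generates $R$, and the problem belongs to $\Pi^0_1$. With Lemma 4 we obtain the following theorem.

**Theorem 3** *There is an alphabet $\Sigma$ for which it is undecidable whether a given finite automaton over $\Sigma$ accepts a restricted STL. More precisely, this problem is $\Pi^0_1$-complete.*

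Normalization and the limit argument both preserve linearity, where a linear start string has one nonterminal. Hence the automata whose languages have no restricted linear STG can be enumerated. The other automata can be enumerated as well. Linear STL's are bounded [5], and equality of two context-free languages is decidable when one of them is bounded [4], so we may test the restricted linear grammars one by one. Running both enumerations decides the problem for the class studied in [9].

**Theorem 4** *It is decidable whether the language of a given finite automaton has a restricted linear STG.*

We have not determined the exact complexity of the problem in Theorem 2, or the smallest alphabet for which Theorem 3 holds.

## References

[1] S. Afonin and D. Golomazov, Minimal union-free decompositions of regular languages. *Proc. LATA 2009*, Lecture Notes in Computer Science **5457** (2009), 83–92.

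[2] W. Bucher and J. Hagauer, It is decidable whether a regular language is pure context-free. *Theoret. Comput. Sci.* **26** (1983), 233–241.

[3] J.H. Conway, *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.

[4] S. Ginsburg and E.H. Spanier, Bounded ALGOL-like languages. *Trans. Amer. Math. Soc.* **113** (1964), 333–368.

[5] S. Greibach, W. Shi, and S. Simonson, Single tree grammars. In: J. Ullman (ed.), *Theoretical Studies in Computer Science*, Academic Press, 1992, 73–99. (Cited as reported in [9].)

[6] J. Hartmanis, Context-free languages and Turing machine computations. *Proc. Sympos. Appl. Math.* **19** (1967), 42–51.

[7] K. Hashiguchi, Limitedness theorem on finite automata with distance functions. *J. Comput. System Sci.* **24** (1982), 233–244.

[8] K. Hashiguchi, Representation theorems on regular languages. *J. Comput. System Sci.* **27** (1983), 101–115.

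[9] E. Mäkinen, On inferring linear single-tree languages. Report A-1998-11, Department of Computer Science, University of Tampere, 1998.

[10] A. Salomaa, *Formal Languages*. Academic Press, 1973.

[11] T. Shinohara, Rich classes inferable from positive data: length-bounded elementary formal systems. *Inform. Comput.* **108** (1994), 175–186.
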